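# Discrete Hit-and-Run on Dense Subsets of Integer Cubes: The Worst-Case Mixing Time from a Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far Discrete Hit-and-Run (DHR) can fall behind rejection sampling on the cube $\{1,\dots,L\}^n$. Consider all targets, with arbitrary support, that are at most $e^k$ times the uniform distribution. Rejection needs at most $e^k$ trials on average for them. Let $T$ be the largest mixing time of lazy DHR from a 2-warm start over this class. We prove that $\log T$ has order $\min\{\sqrt{nkL},\,n^{2/3}k^{1/3}\}$ for all large $n$, all $L\ge2$ and $1\le k\le n$. Thus every set of constant density is sampled in subexponential time from a warm start. Yet when $L\ge n^{2/3}$, two boxes filling about two thirds of the cube require $\exp(\Theta(n^{2/3}))$ iterations. When $L,k\to\infty$ with $k=o(n)$ and $\log L=o(n^{2/3})$, we determine $\log T$ up to a factor $1+o(1)$. The main tool is an asymptotically sharp reverse hypercontractive inequality for a killed random walk.

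## 1 Introduction

We study the problem of sampling from a distribution $\nu$ on a subset $S$ of $H=\{1,\dots,L\}^n$, when nothing is known about $\nu$ except that it is spread out. Baumert, Ghate, Kiatsupaibul, Shen, Smith and Zabinsky [1] designed DHR for arbitrary $S$ and $\nu$. It replaces the line of Hit-and-Run [11] with a *Biwalk*, a pair of random walks that run until they leave $H$. The Biwalk can cross any hole in $S$, so DHR always converges.

The obvious competitor is rejection sampling from the uniform distribution $\mu$ on $H$. It is shown in [1] that DHR can be exponentially faster than rejection. We ask the opposite question: *when rejection is efficient, how slow can DHR be?*

Let $T(n,L,k)$ be the worst warm-start mixing time of lazy DHR over targets with $\nu\le e^k\mu$ (Definition 2.1). For uniform targets this condition says that $|S|\ge e^{-k}|H|$. We show (Theorem 4.1) that for large $n$, $L\ge2$ and $1\le k\le n$,
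$$\log T\asymp\Phi:=\min\{\sqrt{nkL},\ n^{2/3}k^{1/3}\}.$$
At constant density the exponent grows from $\sqrt n$ on the binary cube to $n^{2/3}$ at $L=n^{1/3}$. Refining the lattice further does no more harm.

If $L,k\to\infty$, $k=o(n)$ and $\log L=o(n^{2/3})$, we also find the leading constant (Theorem 5.1). In particular,
$$\log T\sim\frac4\pi\sqrt{nkL}\quad\text{if }\frac{kL^3}{n}\to0,\qquad \log T\sim3\Big(\frac{c_*}{\pi}\Big)^{2/3}n^{2/3}k^{1/3}\quad\text{if }\frac{kL^3}{n}\to\infty,\tag{1}$$
where $c_*$ is the value of a concave maximization problem on the half-line.

These exponents come from a race. Two sets of density $e^{-k}$ can lie at Euclidean distance of order $L\sqrt k$. A walk that makes $\tau$ steps per coordinate covers this distance with probability $\exp(-\Theta(kL^2/\tau))$. It keeps all its coordinates inside $H$ with probability $\exp(-\Theta(n\min\{\tau,\sqrt\tau\}/L))$. Balancing the two gives $\Phi$. The leading constant is more delicate, because $S$ may omit the rare points from which survival is easy. The cost of survival must therefore be computed with both ends of the walk constrained to be uniform.

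Earlier bounds either use the geometry of $S$ or are much larger. The canonical path bounds of [1] are polynomial in $n$ for several families with $L$ fixed. For a uniform target on an unstructured set they give $\exp(O(nL\log n))$. Mete et al. [7] bound the performance of variants whose Biwalks follow fixed patterns. Polynomial bounds for continuous Hit-and-Run, from Lovász [6] to Kook and Vempala [5] and Zhang [15], assume convexity. Vempala and Wibisono [13] treat nonconvex sets with a different chain, under isoperimetry and volume growth assumptions. We know of no earlier subexponential bound for DHR on all dense sets, and no rigorous superpolynomial lower bound on any of them.

The use of reverse hypercontractivity to connect two arbitrary large sets is due to Mossel, O'Donnell, Regev, Steif and Sudakov [8], and was developed in [9]. Yu [14] obtains sharp exponents for powers of a fixed kernel through entropy and couplings, a formulation we also use. Conforti and Tamanini [3] expand the short-time entropic cost for diffusions without killing. Our kernel loses mass and changes with $n$, and its boundary loss contributes at leading order.

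Section 2 relates DHR to a killed walk, and Section 3 reviews the results we need. Section 4 finds the order of $\log T$ and Section 5 finds its asymptotics. Section 6 concludes.

## 2 Discrete Hit-and-Run

Write $[L]=\{1,\dots,L\}$ with $L\ge 2$. The letters $c,C$ denote positive absolute constants whose values may change.

**DHR Algorithm [1].** From $x\in S$:

1. Run two independent simple random walks on $\mathbb Z^n$ from $x$, each until it leaves $H$. List the points of $H$ that they visit, with multiplicity, entering the common starting point once.
2. Choose a candidate $y$ uniformly among the entries that lie in $S$.
3. Move to $y$ with probability $\min\{1,\nu(y)/\nu(x)\}$.

The candidate probabilities $q_{xy}$ are symmetric [1, Theorem 2.1]. Hence the stationary flow between disjoint sets $A,B\subseteq S$ is
$$F(A,B)=\sum_{x\in A,\,y\in B}\min\{\nu(x),\nu(y)\}\,q_{xy}.$$
As in [1], we analyze the lazy chain, which stalls with probability $1/2$.

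**Definition 2.1.** *Let $t(\nu)$ be the least number of steps after which lazy DHR is within variation distance $1/4$ of $\nu$ from every initial distribution $\nu_0\le2\nu$. Let $T=T(n,L,k)$ be the supremum of $t(\nu)$ over all $\nu\le e^k\mu$.*

Let $Z_\tau$ be the rate-one simple random walk on $\mathbb Z$ started at $0$. Then
$$EZ_\tau^2=\tau,\qquad EZ_\tau^4=3\tau^2+\tau,\qquad Ee^{\theta Z_\tau}=e^{\tau(\cosh\theta-1)}.$$
Let $K_\tau$ be the transition matrix of $x+Z_\tau$ killed on leaving $[L]$. Let $W$ be the substochastic transition matrix of one walk in step 1. Running that walk with a Poisson clock of rate $n$ makes its coordinates independent, so
$$K_\tau^{\otimes n}=\sum_{m\ge0} e^{-n\tau}\frac{(n\tau)^m}{m!}W^m.$$
We put $K^n_\tau(A,B)=\sum_{x\in A,y\in B}\mu(x)K_\tau^{\otimes n}(x,y)$.

**Lemma 2.2.** *For distinct $x,y\in S$,*
$$\frac1{4L^2}\int_0^{2L^2}K_\tau^{\otimes n}(x,y)\,d\tau\le q_{xy}\le2n\int_0^\infty K_\tau^{\otimes n}(x,y)\,d\tau.$$

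*Proof.* The right side is $2\sum_mW^m(x,y)$, the expected number of visits of the Biwalk to $y$.

For the left side, a walk from any point has expected length at most $nL^2$ [1, Proposition 2.4]. Given that the first walk is at $y$ after $m$ steps, the list therefore has expected length at most $m+2nL^2$. Jensen's inequality gives $q_{xy}\ge\sum_mW^m(x,y)/(m+2nL^2)$. The coefficient of $W^m(x,y)$ in the left integral is $n^{-1}P(\mathrm{Poisson}(2nL^2)\ge m+1)$. This is at most
$$n^{-1}\min\{1,\,2nL^2/(m+1)\}\le 4L^2/(m+2nL^2).\qquad\square$$

**Proposition 2.3.**

1. *If $\int_0^{2L^2}K_\tau^n(A,B)\,d\tau\ge I$ whenever $\mu(A),\mu(B)\ge e^{-k-3}$, then $T\le2^{11}L^2/I$.*
2. *If $A,B$ are disjoint, $|A|=|B|$, and $\nu$ is uniform on $A\cup B$, then $t(\nu)\ge1/(8F(A,B))$.*

*Proof.* For part 1, let $f$ be the density of the current distribution with respect to $\nu$, so that $0\le f\le2$. Suppose the variation distance exceeds $1/4$. Then $A=\{f\ge9/8\}$ and $B=\{f\le7/8\}$ each have $\nu$-measure at least $1/8$.

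Delete from both sets the points with $\nu(x)<\mu(x)/16$. Each retains $\nu$-measure at least $1/16$, and hence $\mu$-measure at least $e^{-k-3}$. By Lemma 2.2, $F(A,B)\ge I/(64L^2)$.

The lazy chain $\bar P$ has spectrum in $[0,1]$, so in $L^2(\nu)$,
$$\|f\|^2-\|\bar Pf\|^2\ge\langle f,f-\bar Pf\rangle\ge F(A,B)/32.$$
Since $\|f\|^2$ stays in $[1,2]$, this can happen at most $2^{11}L^2/I$ times.

For part 2, start from $2\nu1_A$. The distribution remains at most $2\nu$, so after $m$ steps $B$ has probability at most $2mF(A,B)$. Mixing requires this probability to reach $1/4$. □

## 3 Review of Reverse Hypercontractivity and Matrix Scaling

For functions on $[L]$, let $Ef$ be the uniform average, $\langle f,g\rangle=E[fg]$, and $\|f\|_p=(E|f|^p)^{1/p}$, also for $0<p<1$.

Fold $\mathbb Z$ onto $[L]$ by the reflections in $1/2$ and $L+1/2$. Let $R_\tau$ be the transition matrix of the folded walk $x+Z_\tau$. It is symmetric and stochastic, and $R_\tau\ge K_\tau$ entrywise. Its eigenvalues are $e^{-\tau\gamma_j}$, where
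$$\gamma_j=1-\cos(\pi j/L)\ge2j^2/L^2,\qquad 0\le j<L.$$
Its orthonormal eigenfunctions are $e_0=1$ and $e_j(x)=\sqrt2\cos(\pi j(x-\frac12)/L)$. We write $\gamma=\gamma_1$.

Chen and Sheu [2] proved $\mathrm{Ent}(f^2)\le(2/\gamma)\mathcal E(f,f)$ for simple random walk on the cycle of length $2L$, where $\mathcal E$ is the Dirichlet form. Folding gives the same inequality for the generator of $R_\tau$. By [9, Theorem 1.10], it follows that $\|R_\tau g\|_q\ge\|g\|_p$ for positive $g$ whenever $q<p<1$ and $2\gamma\tau\ge\log\frac{1-q}{1-p}$. Taking $q=p/(p-1)$ and applying the reverse Hölder inequality gives the following.

**Theorem 3.1** ([2, 9]). *For $f,g\ge0$ and $0<p\le1-e^{-\gamma\tau}$, we have $\langle f,R_\tau g\rangle\ge\|f\|_p\|g\|_p$.*

Such inequalities tensorize. Suppose that $\langle f,K_\tau g\rangle\ge e^{-\delta}\|f\|_p\|g\|_p$ for all $f,g\ge0$. Applying this in one coordinate at a time yields
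$$K_\tau^n(A,B)\ge e^{-n\delta}\big(\mu(A)\mu(B)\big)^{1/p}.\tag{2}$$

A *density* is a function $\alpha\ge0$ with $E\alpha=1$. Its entropy is $D(\alpha)=E[\alpha\log\alpha]$, and
$$E[\alpha f]\le D(\alpha)+\log Ee^f.\tag{3}$$
A *coupling* of densities $\alpha,\beta$ is a nonnegative matrix $G$ with row sums $\alpha$ and column sums $\beta$. Put
$$D(G|K)=\frac1L\sum_{x,y}G(x,y)\log\frac{G(x,y)}{K(x,y)},$$
and let $\mathcal C_\tau(\alpha,\beta)$ be the minimum of $D(G|K_\tau)$ over couplings. For positive $f,g$, Jensen's inequality gives
$$\log\langle f,K_\tau g\rangle\ge E[\alpha\log f]+E[\beta\log g]-\mathcal C_\tau(\alpha,\beta).\tag{4}$$
Two couplings can be glued as $\sum_zG_1(x,z)G_2(z,y)/\alpha'(z)$. The log-sum inequality and $D(\alpha')\ge0$ then give
$$\mathcal C_{s+\tau}(\alpha,\beta)\le\mathcal C_s(\alpha,\alpha')+\mathcal C_\tau(\alpha',\beta).\tag{5}$$

By Sinkhorn's theorem [10], there is a positive vector $a$ for which $\hat G(x,y)=a(x)K_\tau(x,y)a(y)$ is doubly stochastic. Define
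$$\Lambda(\tau)=2E\log a.$$
Then $\Lambda(\tau)=D(\hat G|K_\tau)$, and (4) with $f=g=a$ shows that $\Lambda(\tau)=\mathcal C_\tau(1,1)$.

## 4 The Order of the Exponent

**Theorem 4.1.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $L\ge2$ and $1\le k\le n$,*
$$e^{c\Phi}\le T(n,L,k)\le e^{C\Phi}.$$
*The lower bound is attained by a uniform target. For $k>n$, we have $T\le e^{Ck}$.*

The proof requires a comparison of $K_\tau$ with $R_\tau$. Put
$$w=\max\{1,\sqrt\tau\},\qquad\lambda(\tau)=\frac{\tau}{wL}=\frac{\min\{\tau,\sqrt\tau\}}L,\qquad\kappa(\tau)=1-\langle1,K_\tau1\rangle.$$
Let $\tau_*$ be the larger of $(kL^3/n)^{1/2}$ and $(kL^3/n)^{2/3}$. For $k\le n$,
$$n\lambda(\tau_*)=kL^2/\tau_*=\Phi,\qquad \Phi/k\ge\sqrt{n/k}\ge1.\tag{6}$$

**Lemma 4.2.** *Let $0<\tau\le2L^2$ and $b(x)=R_\tau(x,x)/K_\tau(x,x)\ge1$. Then*

1. $\sum_je^{-\tau\gamma_j}\le CL/w$ *and* $R_\tau(x,y)\le C/w$;
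2. $\kappa(\tau)\ge c\lambda(\tau)$;
3. $R_\tau(x,y)\le b(x)b(y)K_\tau(x,y)$;
4. $Eb^{1/4}\le1+C\lambda(\tau)$.

*Proof.* Part 1 follows from the spectral decomposition.

For part 2, considering only the endpoint of the walk gives $\kappa(\tau)\ge E\min\{|Z_\tau|,L\}/L$. If $\tau\le1$, use $P(Z_\tau\ne0)\ge\tau e^{-\tau}$. Otherwise the Paley–Zygmund inequality gives $P(|Z_\tau|\ge\sqrt\tau/2)\ge c$.

For part 3 we exchange paths, as in Karlin and McGregor [4]. We drop the subscript $\tau$. Let $Y$ be the folded walk and $\ell_z$ the time it spends at $z$. Then $K(x,y)=E_x[e^{-(\ell_1+\ell_L)/2};Y_\tau=y]$. Define the symmetric matrix $K'(x,y)=E_x[e^{-\ell_1/2};Y_\tau=y]$, so that $K\le K'\le R$.

Take two independent walks from $x$, ending at $y$ and at $y'>y$. Exchanging their paths up to their last meeting preserves the measure. After that meeting, the walk ending at $y'$ lies above the other and so avoids $1$. Therefore $K'(x,y')R(x,y)\ge K'(x,y)R(x,y')$. That is, $K'/R$ is nondecreasing in each argument.

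Now weight both walks by $e^{-\ell_1/2}$. The product of the weights is unchanged by the exchange, and the lower walk avoids $L$ after the last meeting. So $K/K'$ is nonincreasing in each argument. For $x\le y$ we obtain
$$\frac KR(x,y)\ge\frac{K'}R(x,x)\,\frac K{K'}(y,y)\ge\frac1{b(x)b(y)}.$$

For part 4, let $\gamma_j'=1-\cos(\pi j/(L+1))$ for $1\le j\le L$. Then
$$K(x,x)=\frac2{L+1}\sum_{j=1}^Le^{-\tau\gamma_j'}\sin^2\frac{\pi jx}{L+1}.$$
Since $\gamma_j'\le1-\cos(\pi j/L)$, we have
$$\operatorname{tr}R-\operatorname{tr}K\le1-e^{-2\tau}\le2\min\{1,\tau\}.$$

For $0<\theta\le\pi/2$ we have $\sum_{j\le J}\sin^2(j\theta)\ge cJ\min\{1,J\theta\}^2$. To see this, sum the cosine series if $J\theta\ge\pi$, and otherwise keep the terms with $j\le\max\{1,J/2\}$. Taking $J=\lceil L/w\rceil$ and $\delta(x)=\min\{x,L+1-x\}$ gives
$$K(x,x)\ge(c/w)\min\{1,\delta(x)/w\}^2.$$
Where $\delta(x)\ge w$, it follows that $b(x)-1\le Cw(R-K)(x,x)$. These points contribute at most $Cw\min\{1,\tau\}=CL\lambda(\tau)$ to $\sum_x(b^{1/4}-1)$. The remaining points exist only if $\tau>1$. They satisfy $b\le C(w/\delta)^2$, so they contribute at most $Cw=CL\lambda(\tau)$. □

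**Proposition 4.3.** *If $0<\tau\le2L^2$ and $1/p\ge5+1/(\gamma\tau)$, then for all $f,g\ge0$,*
$$\langle f,K_\tau g\rangle\ge e^{-C\lambda(\tau)}\|f\|_p\|g\|_p.$$

*Proof.* Define $p'$ by $1/p'=1/p-4$. Then $p'\le\gamma\tau/(1+\gamma\tau)\le1-e^{-\gamma\tau}$. By Lemma 4.2 and Theorem 3.1,
$$\langle f,K_\tau g\rangle\ge\langle f/b,R_\tau(g/b)\rangle\ge\|f/b\|_{p'}\|g/b\|_{p'}.$$
Hölder's inequality gives $\|f\|_p\le\|f/b\|_{p'}\|b\|_{1/4}$, and $\|b\|_{1/4}\le e^{C\lambda(\tau)}$. □

**Proof of Theorem 4.1.** *Upper bound.* Suppose that $\mu(A),\mu(B)\ge e^{-k-3}$ and $k\le n$. Proposition 4.3, (2) and (6) give $K_\tau^n(A,B)\ge e^{-C\Phi}$ for $\tau\in[\tau_*,2\tau_*]$. Since $L^2/\tau_*\le\Phi$, Proposition 2.3 gives $T\le e^{C\Phi}$. For $k>n$, use $\tau\in[L^2,2L^2]$ instead.

*Lower bound.* For $r\le n$ and $d>0$, let
$$U(x)=\sum_{i\le r}\Big(x_i-\frac{L+1}2\Big),\qquad A=\{U\ge d\},\qquad B=\{U\le-d\}.$$
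Let $\nu$ be uniform on $A\cup B$, and choose $\tau\le L^2$ with $d\le r\tau$.

A walk from $A$ that visits $B$ either survives until time $\tau$ or lowers $U$ by $2d$ before then. From a uniform start in $H$, the first event has probability $(1-\kappa(\tau))^n$. For the second, apply Doob's inequality with $\theta=d/(r\tau)\le1$, using $\cosh\theta-1\le\theta^2$. Since the Biwalk has two walks,
$$F(A,B)\le\frac2{\mu(A\cup B)}\Big(e^{-cn\lambda(\tau)}+e^{-d^2/(r\tau)}\Big).\tag{7}$$

First suppose $k\le\varepsilon n$, where $\varepsilon$ is a small absolute constant. Take $r=n$, $d=L\sqrt{nk}/120$ and $\tau=\tau_*$, so that $d\le n\tau_*$. Split the coordinates into $\lfloor k\rfloor$ blocks of size at least $n/(2k)$. Each centered coordinate has variance at least $L^2/16$ and absolute value at most $L/2$. By the Berry–Esseen theorem, a block of size $l$ contributes at least $L\sqrt l/40$ to $U$ with probability greater than $1/e$. Hence $\mu(A)\ge e^{-k}$.

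Now (6) and (7) give $F(A,B)\le4e^{k-c\Phi}$. Since $k\le\sqrt\varepsilon\,\Phi$, Proposition 2.3 proves the bound. For $\varepsilon n<k\le n$, use the example for $k=\varepsilon n$, which changes $\Phi$ by a bounded factor. □

A much simpler set is already slow on fine lattices.

**Corollary 4.4 (Two boxes inside a cube).** *Let $n$ be large and $L\ge n^{2/3}$. For the uniform target on $S=\{x:|x_1-\frac{L+1}2|\ge L/6\}$, we have $t(\nu)=\exp(\Theta(n^{2/3}))$.*

*Proof.* We have $\mu(S)\ge1/2$, so the upper bound is Theorem 4.1 with $k=1$. For the lower bound, use (7) with $r=1$, $d=L/6$ and $\tau=L^2n^{-2/3}$. □

Rejection needs about $3/2$ trials on this set. Resampling one random coordinate at a time takes $O(n\log n)$ steps, because $S$ is a product. Moreover, $S$ has no isolated points, so the isolation index proposed in [1] as a warning of slow mixing takes its smallest value.

## 5 The Exact Exponent

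Let $P_t$ be the semigroup of standard Brownian motion on $(0,\infty)$ killed at $0$, and let $m_\infty=1-P_11$. For $f\in L^2(0,\infty)$ with $f>-1$, put
$$\mathcal J(f)=\sqrt{2/\pi}+2\int\big(\log(1+f)-f+fm_\infty\big)-\int(P_{1/2}f)^2.$$
Define $c_*=2\sup_f\mathcal J(f)$. This constant is positive, and Proposition 5.4 shows that it is finite.

**Theorem 5.1.** *Let $n,L,k\to\infty$ with $k=o(n)$ and $\log L=o(n^{2/3})$. Then*
$$\log T\sim\Psi:=\inf_{0<\tau\le L^2}\Big\{n\Lambda(\tau)+\frac{2k}{\gamma\tau}\Big\}.$$
*The same holds if only uniform targets are allowed. In the two limiting regimes, $\Psi$ has the asymptotics stated in (1).*

We begin with the size of $\Lambda$. For $\tau\le L^2$, inequality (4) with $f=g=1$ and Lemma 4.2 give
$$c\lambda(\tau)\le\kappa(\tau)\le\Lambda(\tau)\le D(R_\tau|K_\tau)\le2E\log b\le C\lambda(\tau).\tag{8}$$
Thus $\Psi\asymp\Phi$, and the infimum may be restricted to $\tau\asymp\tau_*$. For such $\tau$, (6) shows that $\tau/L^2\to0$, and hence $w/L\to0$. The hypotheses also imply $k+\log(nL)=o(\Phi)$.

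Below, $\eta\in(0,1/10)$ is fixed and is sent to zero last. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$, but $C$ does not. We abbreviate $\lambda=\lambda(\tau)$.

### 5.1 The Upper Bound

**Proposition 5.2.** *Let $L\to\infty$ and $\tau/L^2\to0$, and put $1/p=(1+3\eta)/(\gamma\tau)$. Eventually, for all $\sigma\in[\eta\tau,2\eta\tau]$ and all $f,g\ge0$,*
$$\langle f,K_{\tau+2\sigma}g\rangle\ge e^{-\Lambda(\tau)-C\sqrt\eta\,\lambda}\,\|f\|_p\|g\|_p.$$

*Proof.* By continuity we may assume $f,g>0$. Let $\alpha=f^p/Ef^p$, $\beta=g^p/Eg^p$ and $h=D(\alpha)+D(\beta)$. Note that
$$E[\alpha\log f]=\log\|f\|_p+D(\alpha)/p,\tag{9}$$
and similarly for $g$.

Put $1/p_1=5+1/(\gamma\tau)$. Eventually $1/p-1/p_1\ge\eta/(\gamma\tau)$, so (3) and (9) give
$$\log\|f\|_{p_1}\ge\log\|f\|_p+\eta D(\alpha)/(\gamma\tau).$$
If $\eta h/(\gamma\tau)\ge C\lambda$ for a suitable $C$, the claim follows from Proposition 4.3 with exponent $p_1$. We may therefore assume
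$$h=O(\gamma\tau\lambda)=O\big(\tau^2/(wL^3)\big),\qquad\text{and in particular } h=o(\lambda).\tag{10}$$
By (4) and (9), it suffices to show
$$\mathcal C_{\tau+2\sigma}(\alpha,\beta)\le\Lambda(\tau)+C\sqrt\eta\,\lambda+h/p.\tag{11}$$
We smooth both densities and then couple them by perturbing $\hat G$.

*Step 1: smoothing.* Let $b_\sigma$ be the function of Lemma 4.2 at time $\sigma$. The coupling $\alpha(x)R_\sigma(x,y)$ gives
$$\mathcal C_\sigma(\alpha,R_\sigma\alpha)\le D(\alpha)+E[(\alpha+R_\sigma\alpha)\log b_\sigma]\le9D(\alpha)+C\lambda(\sigma).$$
Here we applied (3) to $\frac14\log b_\sigma$ and used $D(R_\sigma\alpha)\le D(\alpha)$. The right side is eventually at most $C\sqrt\eta\,\lambda$. The same holds for $\beta$. By (5), it remains to bound $\mathcal C_\tau(R_\sigma\alpha,R_\sigma\beta)$.

Let $\varphi_\alpha=R_{\sigma/2}\alpha-1$, and define $\varphi_\beta$ likewise. Pinsker's inequality, Lemma 4.2 and (10) give
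$$\|\varphi_\alpha\|_\infty=O(L\sqrt h/w)=O(\sqrt{w/L})=o(1).$$
Consequently $E\varphi_\alpha^2=(2+o(1))D(1+\varphi_\alpha)$, and similarly for $\beta$. Entropy decreases under $R_{\sigma/2}$, so the functions $\varphi_\pm=(\varphi_\alpha\pm\varphi_\beta)/2$ satisfy
$$E\varphi_+^2+E\varphi_-^2\le(1+o(1))h.\tag{12}$$

*Step 2: correcting the marginals.* Write $R=R_\tau$, $K=K_\tau$ and $E_R[\psi]=\frac1L\sum_{x,y}R(x,y)\psi(x,y)$. We construct a symmetric $\omega_+$ and an antisymmetric $\omega_-$ such that the entrywise products $R\omega_\pm$ have row sums $R_{\sigma/2}\varphi_\pm$.

Let $v_+=(\mathrm{Id}+R)^{-1}R_{\sigma/2}\varphi_+$ and $\omega_+(x,y)=v_+(x)+v_+(y)$. Then $E_R\omega_+^2=O(h)$. Cauchy–Schwarz in the basis $(e_j)$ and Lemma 4.2 give $\|v_+\|_\infty^2=O(hL/w)=o(1)$.

For $\omega_-$, let $R'\le R$ be the symmetric kernel of the folded walk restricted to the event $|Z_\tau|\le\ell$, where $\ell^2=8w^2/\eta$. The operator $v\mapsto\sum_yR'(\cdot,y)(v(\cdot)-v(y))$ has eigenfunctions $e_j$ and eigenvalues
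$$\rho_j=E\big[1-\cos(\pi jZ_\tau/L);\,|Z_\tau|\le\ell\big].$$
Without the restriction, this expectation equals $1-e^{-\tau\gamma_j}$. The integrand is at most $\min\{2,\gamma_jZ_\tau^2\}$, so the omitted part is at most
$$\ell^{-2}\min\{2\tau,\gamma_jEZ_\tau^4\}\le\tfrac\eta2\min\{1,\tau\gamma_j\}.$$
Hence $\rho_j\ge(1-\eta)(1-e^{-\tau\gamma_j})$.

Expand $\varphi_-=\sum_{j\ge1}c_je_j$ and set
$$v_-=\sum_{j\ge1}\frac{c_je^{-\sigma\gamma_j/2}}{\rho_j}\,e_j,\qquad\omega_-(x,y)=\frac{R'(x,y)}{R(x,y)}\big(v_-(x)-v_-(y)\big).$$
The row sums are as required. By (12),
$$E_R\omega_-^2\le2\sum_j\frac{c_j^2}{\rho_j}\le\frac{(2+o(1))h}{(1-\eta)\gamma\tau}.\tag{13}$$
We have $|e_j(x+1)-e_j(x)|\le2\sqrt{\gamma_j}$, $e^{-\sigma\gamma_j/2}/\rho_j=O(1/(\tau\gamma_j))$ and $\sum_{j\ge1}1/\gamma_j\le CL^2$. By Cauchy–Schwarz and (10),
$$|v_-(x+1)-v_-(x)|=O(L\sqrt h/\tau)=O((wL)^{-1/2}).$$
Since $R'(x,y)=0$ for $|x-y|>\ell$, we get $\|\omega_-\|_\infty=O(\sqrt{w/L})$. Thus $\omega=\omega_++\omega_-$ is uniformly $o(1)$. Also $E_R\omega=0$ and $E_R\omega^2=E_R\omega_+^2+E_R\omega_-^2$.

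*Step 3: the cost.* Let $G_0=(1-\eta)\hat G+\eta R$. The entrywise ratio $r=G_0/R$ is symmetric and at least $\eta$. By convexity and (8),
$$E_R[r\log r-r+1]=D(G_0|R)\le D(G_0|K)\le\Lambda(\tau)+C\eta\lambda.$$
Since $r\ge\eta$, it follows that $E_R[\log^2r]$ and $E_R[1_{\{r<1-\eta\}}]$ are both $O(\lambda)$.

Eventually $G=R\,(r+\omega)$ is nonnegative, and so it couples $R_\sigma\alpha$ with $R_\sigma\beta$. Its cost is
$$D(G|K)=D(G_0|K)+E_R\Big[\omega\log\frac RK\Big]+E_R[\omega\log r]+E_R\Big[(r+\omega)\log\Big(1+\frac\omega r\Big)\Big].$$
The second term is at most $\|\omega\|_\infty D(R|K)=o(\lambda)$. In the third, $\omega_-$ cancels by antisymmetry, and Cauchy–Schwarz leaves $O(\sqrt{h\lambda})=o(\lambda)$.

The fourth term is $(\frac12+o(1))E_R[\omega^2/r]$. The pairs with $r<1-\eta$ contribute $O(\|\omega\|_\infty^2\lambda)=o(\lambda)$. By (13), the remaining pairs contribute at most
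$$\frac{(1+o(1))h}{(1-\eta)^2\gamma\tau}+o(\lambda)\le\frac hp+o(\lambda).$$
This proves (11). □

**Proof of the upper bound in Theorem 5.1.** Choose $\tau$ within $1$ of attaining the infimum $\Psi$. Suppose $\mu(A),\mu(B)\ge e^{-k-3}$. Proposition 5.2 and (2) give
$$K_s^n(A,B)\ge e^{-\Psi-C\sqrt\eta\,\Phi}\qquad\text{for }(1+2\eta)\tau\le s\le(1+4\eta)\tau.$$
Since $L^2/\tau=O(\Phi)$, Proposition 2.3 yields $\log T\le(1+C\sqrt\eta)\Psi$ eventually. □

### 5.2 The Lower Bound

The slow set will exclude points from which survival is unusually easy. To detect them we need a bounded substitute for $\log a$.

**Lemma 5.3.** *There is $M=M(\eta)$ such that, for every $L\ge2$ and $0<\tau\le L^2$, some function $u$ on $[L]$ satisfies*
$$|u|\le M,\qquad Eu^2\le M\lambda,\qquad Eu\ge\tfrac12\Lambda(\tau)-\eta\lambda,\qquad\langle e^u,K_\tau e^u\rangle\le1+\eta\lambda.$$

*Proof.* Let $v=\log(a/b)$ and $\psi(z)=e^z-1-z$. Lemma 4.2 and the spectral decomposition of $R_\tau$ give
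$$1=\langle a,K_\tau a\rangle\ge\langle e^v,R_\tau e^v\rangle\ge(Ee^v)^2.$$
Also $Ev\ge-C\lambda$ by (8), so $E\psi(v)\le C\lambda$. Lemma 4.2 gives $E\psi(\frac14\log b)\le C\lambda$. By convexity, $E\psi(\frac15\log a)\le C\lambda$.

Let $u$ be $\log a$ truncated to $[-N,N]$, where $N\ge10$. The last bound shows that $Eu^2\le C_N\lambda$ for a constant $C_N$ depending only on $N$. It also shows that $E(\log a-N)_+$ and $E1_{\{\log a<-N\}}$ are at most $C\lambda/N$. Finally, $e^{u(x)+u(y)}$ can exceed $a(x)a(y)$ only if $\log a<-N$ at $x$ or $y$, and then it is at most $1$. Hence $\langle e^u,K_\tau e^u\rangle\le1+C\lambda/N$. Take $N$ large. □

**Proof of the lower bound in Theorem 5.1.** Let $\tau_j=(1+\eta)^j\tau_*$ for $|j|\le J$, where $J=J(\eta)$ is a large constant. Let $u_j$ be given by Lemma 5.3 at time $\tau_j$. Call $x\in H$ *typical* if
$$\sum_iu_j(x_i)\ge n\big(Eu_j-\eta\lambda(\tau_j)\big)\qquad\text{for all }|j|\le J.$$
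By Bernstein's inequality, the other points have $\mu$-measure $e^{-\Omega(\Phi)}$, which is eventually less than $e^{-k}$.

Let $V(x)=\sum_ie_1(x_i)$ and $z=(1-\eta)\sqrt{2nk}$. We use Kolmogorov's lower exponential bound [12, Theorem 5.2.2]. For independent, uniformly bounded summands of mean $0$ and variance $1$, it says that the sum exceeds $y\sqrt n$ with probability at least $e^{-(1+o(1))y^2/2}$ when $y\to\infty$ and $y=o(\sqrt n)$. Thus $\{V\ge z\}$ and $\{V\le-z\}$ each eventually have measure at least $2e^{-k}$.

Choose sets $A\subseteq\{V\ge z\}$ and $B\subseteq\{V\le-z\}$ of typical points, with equal measures at least $e^{-k}$. Let $\nu$ be uniform on $A\cup B$. By Lemma 2.2,
$$F(A,B)\le2ne^k\int_0^\infty K_s^n(A,B)\,ds.\tag{14}$$

*Intermediate times.* Suppose $\tau_j\le s\le\tau_{j+1}$. Write $\tau=\tau_j$, $u=u_j$ and $\theta=\sqrt{2k/n}/(\gamma\tau)$. The definitions of $A$ and $B$ imply
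$$K_s^n(A,B)\le e^{-2n(Eu-\eta\lambda)-2\theta z}\,\big\langle e^{u+\theta e_1},K_se^{u-\theta e_1}\big\rangle^n.\tag{15}$$
Put $\xi(x,y)=\theta(e_1(x)-e_1(y))$ and $\chi=\cosh\xi-1$. By symmetry and $K_s\le R_s$, the inner product is at most
$$\langle e^u,K_se^u\rangle+E_{R_s}\big[e^{u(x)+u(y)}\chi\big].$$
The first term decreases in $s$ by the spectral theorem, so it is at most $1+\eta\lambda$.

Along the folded walk, $|\xi|\le\vartheta|Z_s|$ with $\vartheta=\sqrt2\pi\theta/L$. By (6), $\vartheta^2=O(1/(wL))$, so $\vartheta w\to0$. Differentiating the moment generating function of $Z_s$ four times gives
$$E_{R_s}[\xi^4\cosh2\xi]=O(\vartheta^4\tau w^2)=O(\lambda w/L)=o(\lambda).$$
It follows that $E_{R_s}\chi^2=o(\lambda)$ and
$$E_{R_s}\chi=\tfrac12E_{R_s}\xi^2+o(\lambda)\le\theta^2\gamma s+o(\lambda).$$
Lemma 5.3 gives $E_{R_s}(e^{u(x)+u(y)}-1)^2=O(\lambda)$. By Cauchy–Schwarz, the inner product in (15) is therefore at most $1+\eta\lambda+(1+\eta)\theta^2\gamma\tau+o(\lambda)$. Substituting and using (8),
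$$\log K_s^n(A,B)\le-n\Lambda(\tau)+6\eta n\lambda-(1-3\eta)\frac{2k}{\gamma\tau}\le-(1-C\eta)\Psi.$$

*Short times.* For $s\le\tau_{-J}$, repeat this argument with $u=0$ and $\tau=\tau_{-J}$. It gives
$$\log K_s^n(A,B)\le-(1-3\eta)\frac{2k}{\gamma\tau_{-J}}+o(\Phi).$$
This is at most $-\Psi$ if $J$ is large.

*Long times.* For $s\ge\tau_J$, the spectral theorem gives
$$K_s^n(A,B)\le\langle1,K_s1\rangle^n\le e^{-n\kappa(\tau_J)-n\gamma_1'(s-\tau_J)}.$$
Here $\gamma_1'\ge c/L^2$, and $n\kappa(\tau_J)\ge c(1+\eta)^{J/2}\Phi\ge\Psi$ if $J$ is large.

The integral in (14) is therefore at most $CL^2e^{-(1-C\eta)\Psi}$. Since $k+\log(nL)=o(\Psi)$, Proposition 2.3 completes the proof. □

### 5.3 Coarse and Fine Lattices

**Proposition 5.4.** *Let $L\to\infty$. If $\tau\to0$, then $\Lambda(\tau)\sim\tau/L$. If $\tau\to\infty$ and $\tau/L^2\to0$, then $\Lambda(\tau)\sim c_*\sqrt\tau/L$.*

*Proof.* Let $m=1-K_\tau1$, so that $Em=\kappa(\tau)$. For $f>-1$ on $[L]$, put
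$$\mathcal J_L(f)=2E\log(1+f)+1-\langle1+f,K_\tau(1+f)\rangle.$$
Expanding the inner product gives
$$\mathcal J_L(f)=Em+2E[\log(1+f)-f+fm]-\|K_{\tau/2}f\|_2^2.$$
By (4), $\mathcal J_L(f)\le\Lambda(\tau)$ for every $f$. The function $f=e^u-1$ from Lemma 5.3 satisfies $\mathcal J_L(f)\ge\Lambda(\tau)-3\eta\lambda$ and $Ef^2=O(\lambda)$. Its values lie in a fixed compact interval $I_\eta\subset(-1,\infty)$.

Suppose $\tau\to0$. Killing occurs at rate $1/2$ at each endpoint, so $Em\sim\tau/L$. Also $m\le\tau$, which gives $E[fm]=O(\lambda\sqrt\tau)=o(\lambda)$. The remaining terms of $\mathcal J_L(f)$ are nonpositive. Together with $\Lambda\ge\kappa$, this proves the first claim.

Now suppose $\tau\to\infty$. Cut $[L]$ in half and measure distance from each end in units of $\sqrt\tau$. A function on $[L]$ becomes two step functions on $(0,\infty)$, extended by zero, and $(L/\sqrt\tau)E$ becomes the sum of two integrals.

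By Donsker's theorem, each half of $m$ converges to $m_\infty$. For continuous $\varphi$ of compact support, the rescaled $K_{\tau/2}\varphi$ likewise converges to $P_{1/2}\varphi$. Kolmogorov's maximal inequality dominates these functions by a constant multiple of $\min\{1,x^{-2}\}$, so the convergence holds in $L^1$ and $L^2$. Note that $\int m_\infty=\sqrt{2/\pi}$.

Placing the same $\varphi>-1$ at both ends gives $\liminf L\Lambda(\tau)/\sqrt\tau\ge2\mathcal J(\varphi)$. By truncation and approximation, such functions suffice for the supremum defining $c_*$. So the lower limit is at least $c_*$, which is finite by (8).

Conversely, the two halves of $e^u-1$ are bounded in $L^2$. Along a subsequence they have weak limits $f_1,f_2$. The linear term in $\mathcal J_L$ converges. The functional $\int(\log(1+f)-f)$ is concave and continuous on the $I_\eta$-valued functions in $L^2$, and hence weakly upper semicontinuous. Testing against $\varphi$ shows that the halves of $K_{\tau/2}f$ converge weakly to $P_{1/2}f_1$ and $P_{1/2}f_2$. Weak lower semicontinuity of the norm now gives
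$$\limsup L\Lambda(\tau)/\sqrt\tau\le\mathcal J(f_1)+\mathcal J(f_2)+3\eta\le c_*+3\eta.\qquad\square$$

**Completion of the proof of Theorem 5.1.** We have $\gamma\sim\pi^2/(2L^2)$, and only $\tau\asymp\tau_*$ matters in $\Psi$. If $kL^3/n\to0$, then $\tau_*\to0$ and
$$\Psi\sim\min_\tau\Big\{\frac{n\tau}L+\frac{4kL^2}{\pi^2\tau}\Big\}=\frac4\pi\sqrt{nkL}.$$
If $kL^3/n\to\infty$, then $\tau_*\to\infty$ and
$$\Psi\sim\min_\tau\Big\{\frac{c_*n\sqrt\tau}L+\frac{4kL^2}{\pi^2\tau}\Big\}=3\Big(\frac{c_*}\pi\Big)^{2/3}n^{2/3}k^{1/3}.\qquad\square$$

## 6 Conclusions

We determined how much DHR can lose to rejection sampling on an integer cube. From a warm start, a constant bound on $\nu/\mu$ guarantees subexponential mixing, whatever the shape of the support and however fine the lattice. It does not guarantee polynomial mixing, because a Biwalk rarely survives long enough to cross a wide hole. Our upper bounds do not cover starts from a single point. We have also not found the leading constant when $L$ or $k$ stays bounded, or a closed form for $c_*$.

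## References

[1] S. Baumert, A. Ghate, S. Kiatsupaibul, Y. Shen, R. L. Smith and Z. B. Zabinsky. Discrete Hit-and-Run for sampling points from arbitrary distributions over subsets of integer hyperrectangles. *Operations Research*, 57:727–739, 2009. Statement numbers refer to the preprint of January 2008.

[2] G.-Y. Chen and Y.-C. Sheu. On the log-Sobolev constant for the simple random walk on the n-cycle: the even cases. *Journal of Functional Analysis*, 202:473–485, 2003.

[3] G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. arXiv:1912.10555, 2019.

[4] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific Journal of Mathematics*, 9:1141–1164, 1959.

[5] Y. Kook and S. S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.

[6] L. Lovász. Hit-and-run mixes fast. *Mathematical Programming*, 86:443–461, 1999.

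[7] H. O. Mete, Y. Shen, Z. B. Zabinsky, S. Kiatsupaibul and R. L. Smith. Pattern discrete and mixed Hit-and-Run for global optimization. *Journal of Global Optimization*, 50:597–627, 2011.

[8] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154:299–336, 2006.

[9] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23:1062–1097, 2013.

[10] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35:876–879, 1964.

[11] R. L. Smith. Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. *Operations Research*, 32:1296–1308, 1984.

[12] W. F. Stout. *Almost Sure Convergence*. Academic Press, New York, 1974.

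[13] S. S. Vempala and A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.

[14] L. Yu. Strong Brascamp–Lieb inequalities. arXiv:2102.06935, 2021.

[15] R. Zhang. Hit-and-Run mixes as fast as the ball walk. arXiv:2608.13487, 2026.
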